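# Lower Bounds for Proximal Methods with Bregman Distances on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case error of the proximal point method with Bregman distances for unconstrained convex minimization on a Hadamard manifold. The worst case is taken over all objectives and all Bregman functions that are 1-Lipschitz on a fixed ball containing the initial level set. In Euclidean space, with unit parameters, this error is $O(1/n)$ after $n$ iterations.

We prove that on $N\times\mathbb R^3$ the error tends to zero for every ball only if $N$ is flat. It does not tend to zero on the positive definite matrices of order at least four with the affine invariant metric. On these spaces we determine its order for every sequence of parameters. We also give one smooth Bregman function and one convex objective, with a nonempty unbounded set of minimizers, for which the values never approach the minimum. The worst-case error is at least $c/\ln n$ on $\mathbb H^2\times\mathbb R$ and at least $c\,n^{-3/4}$ on $\mathbb H^3$. It tends to zero when the curvature is negative.

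**Keywords:** Proximal point methods, Hadamard manifolds, Bregman distances, lower bounds, positive definite matrices.

## 1 Introduction

The proximal point method with Bregman distances has an efficiency estimate that does not depend on the conditioning of the Bregman function. For a convex function $f$ with a minimizer $x^*$, the method generates

$$x^k\in\arg\min\{f(x)+\lambda_kD_h(x,x^{k-1})\}.\tag{1.1}$$

Chen and Teboulle [2] proved that in Euclidean space, for every Bregman function $h$,

$$f(x^n)-f(x^*)\le \frac{D_h(x^*,x^0)}{\sum_{k=1}^n1/\lambda_k}.\tag{1.2}$$

On a Hadamard manifold $M$, the method with the squared Riemannian distance was introduced by Ferreira and Oliveira [7]. It keeps the rate $O(1/n)$, see Bento et al. [1].

Papa Quiroz and Oliveira [12] carried (1.1) to Hadamard manifolds with

$$D_h(x,y)=h(x)-h(y)-\langle\operatorname{grad}h(y),\exp_y^{-1}x\rangle .$$

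In [13] they treated the Variational Inequality Problem (VIP) for a monotone vector field $V$ by the iteration

$$0\in V(x^k)+\lambda_k\,\partial D_h(\cdot,x^{k-1})(x^k).\tag{1.3}$$

Both analyses treat $x\mapsto\langle v,\exp_y^{-1}x\rangle$ as an affine function. Kristály et al. [10] showed that this holds for all $v$ only if $M$ is flat; see also Cruz Neto et al. [5]. Sharma and Reich [15] recently proved convergence of a related scheme under an additional convexity assumption. These works do not determine what the original method can guarantee on a curved manifold. The known lower bounds for geodesically convex optimization [3, 4, 16] concern first-order oracles, and on a fixed ball they tend to zero at least polynomially.

In the present work we study this question for $V=\partial f$. Let $E_n$ be the worst error after $n$ iterations with $\lambda_k=1$, over all $f$ and $h$ that are 1-Lipschitz on a fixed ball containing the initial level set (Definition 5.1). We say that $M$ *contains* $M'$ if $M'$ is isometric to a complete totally geodesic submanifold of $M$. In the lower bounds below, the ball has any radius and is centered at a point of $M'$ where $M'$ is curved.

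| Manifold | Worst-case error | Source |
|---|---|---|
| flat | $E_n=O(1/n)$ | [2] |
| contains $N\times\mathbb R^3$, $N$ not flat | $E_n\ge c$ | Theorem 6.1 |
| contains $\mathbb H^2\times\mathbb R$ | $E_n\ge c/\ln n$ | Theorem 6.3 |
| contains $\mathbb H^3$ | $E_n\ge c\,n^{-3/4}$ | Theorem 6.4 |
| negative curvature | $E_n\to0$ | Theorem 7.1 |

Theorem 6.1 is sharp for arbitrary parameters. The worst error has order $\min_k\lambda_k$, so $n$ iterations guarantee no more than the best single one. In these bounds $f$ and $h$ depend on $n$. Theorem 6.2 gives a single pair, with unbounded level sets, for which $\lim f(x^k)>\min f$. This refutes the conclusion of [13, Theorem 6.2(i)], even for subdifferentials.

The mechanism is the following. In flat space, $\operatorname{grad}h(x^k)$ records the sum of all past subgradients. Under negative curvature, each step contracts the part of this record that is orthogonal to the step. We make the iterates oscillate so that subgradients are forgotten as fast as they arrive. The idea of finding a worst case among nonsmooth, degenerate kernels and then regularizing it comes from the Euclidean work of Dragomir et al. [6]. On manifolds the usual pairwise inequalities do not suffice for convex interpolation [4], so we supply explicit convex pieces.

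Section 2 collects geometric tools, and Section 3 describes the problem and the main examples. Section 4 constructs Bregman functions with prescribed data. Section 5 states the algorithm and a criterion for lower bounds, which Section 6 applies. Section 7 contains the positive results and Section 8 the conclusions.

## 2 Some Results on Riemannian Geometry

Throughout, $M$ is a finite dimensional Hadamard manifold; see Sakai [14] for standard facts. We use that the distance $d$ is jointly convex, that the distance to a closed convex set is convex, and that $\operatorname{Hess}d^2(\cdot,p)\ge2$. For $v\in T_yM$ put

$$\ell_v(x)=\langle v,\exp_y^{-1}x\rangle,\qquad T_{y,x}v=\operatorname{grad}\ell_v(x)\in T_xM .$$

We say that a function $\Lambda$ *supports* $\beta$ at $x$ on $C$ if $\beta-\Lambda$ attains its minimum over $C$ at $x$. If $C$ is not mentioned, it is the domain of $\beta$. Thus $v\in T_xM$ belongs to the Fenchel subdifferential $\partial\beta(x)$ exactly when $\ell_v$ supports $\beta$ at $x$. If a differentiable $\Lambda$ supports a convex $\beta:M\to\mathbb R$ at $x$, then $\operatorname{grad}\Lambda(x)\in\partial\beta(x)$.

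For a unit vector $e$, let $J_e$ be the symmetric operator with $J_ee=0$ and $\langle J_ev,v\rangle=-K(e,v)\|v\|^2$ for $v\perp e$, where $K$ is the sectional curvature. Put $\theta(\delta)=1-\delta/\sinh\delta$.

**Lemma 2.1** *Let $\gamma(t)=\exp_y(te)$ with $\|e\|=1$, and let $x=\gamma(\delta)$, $\delta>0$.*

**i.** *$\ell_v$ is $\|v\|$-Lipschitz and $T_{y,y}=I$. The map $T_{y,x}$ sends $e$ to $\gamma'(\delta)$ and $e^\perp$ to $\gamma'(\delta)^\perp$.*

**ii.** *If the curvature is negative along $\gamma([0,\delta])$, then $T_{y,x}$ has norm less than one on $e^\perp$. In constant curvature $-1$ it acts on $e^\perp$ as $1-\theta(\delta)$ times parallel transport.*

**iii.** *$T_{x,y}T_{y,x}=I-\frac{\delta^2}{3}J_e+O(\delta^3)$ as $\delta\to0$.*

**iv.** *$T$ acts factorwise on products. For points and vectors of a totally geodesic submanifold, it can be computed in that submanifold.*

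**v.** *If $v\perp e$, then $\ell_v\le\|v\|\,d(\cdot,\gamma(\mathbb R))$.*

**Proof.** $T_{y,x}$ is the inverse adjoint of $(d\exp_y)_{\delta e}$. Items i and ii follow from the Gauss lemma and Jacobi field comparison. In a parallel frame the Jacobi equation gives $(d\exp_y)_{\delta e}=I+\frac{\delta^2}{6}J_e+O(\delta^3)$, and likewise from $x$ to $y$. This proves iii. In the situations of iv the Jacobi equation splits orthogonally. For v, the convex function $d(\cdot,\gamma(\mathbb R))$ has directional derivative at $y$ equal to the norm of the component orthogonal to $e$. ■

**Lemma 2.2** *Let $\beta$ be convex and $L$-Lipschitz on a closed convex set $C$. Then*

$$\hat\beta(x)=\inf_{y\in C}\{\beta(y)+L\,d(x,y)\}$$

*is a convex $L$-Lipschitz extension of $\beta$ to $M$. If an $L$-Lipschitz function $\Lambda:M\to\mathbb R$ supports $\beta$ at $p$ on $C$, then it supports $\hat\beta$ at $p$ on $M$.*

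**Proof.** This is McShane's extension, and it is convex because $d$ is jointly convex. Normalize $\Lambda(p)=\beta(p)$. Then $\beta(y)+Ld(x,y)\ge\Lambda(y)+Ld(x,y)\ge\Lambda(x)$ for $y\in C$. ■

We also use the following case of the approximation theorem of Greene and Wu [8] for strongly convex functions.

**Theorem 2.1** *Let $\beta:M\to\mathbb R$ be convex, $p\in M$ and $c,\sigma>0$. There is a $C^\infty$ convex function that differs from $\beta+c\,d^2(\cdot,p)$ by at most $\sigma$ on all of $M$.*

## 3 The Problem on Hadamard Manifolds

We consider the (VIP) with feasible set $M$ and $V=\partial f$, where $f:M\to\mathbb R$ is convex. This field is maximal monotone with domain $M$ [11, Theorem 5.1], and the solutions are the minimizers of $f$. We write $\mathbb H^m$ for a hyperbolic space of any constant negative curvature.

### 3.1 Positive definite matrices

Let $\mathbb S^m_{++}$ be the real positive definite matrices of order $m\ge2$ with the affine invariant metric. Consider the block diagonal matrices with one block of order two and $m-2$ blocks of order one. They form a totally geodesic copy of $\mathbb H^2\times\mathbb R^{m-1}$.

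### 3.2 Symmetric spaces

A nonflat symmetric Hadamard manifold of rank $m$ contains $\mathbb H^2\times\mathbb R^{m-1}$ through every point. This submanifold comes from the Lie triple system spanned by a maximal abelian subspace and one root direction; see [9].

## 4 Bregman Distances with Prescribed Data

We only need Bregman functions whose zone is $M$. The definition is that of [13].

**Definition 4.1** *We write $h\in\mathcal B$ if $h:M\to\mathbb R$ is strictly convex and continuously differentiable, and the sublevel sets of $D_h(\cdot,y)$ and $D_h(x,\cdot)$ are bounded for all $x,y$.*

The two sequential conditions of [13, Definition 4.2] then hold, because $D_h$ is continuous and vanishes only on the diagonal. Fix a point $o\in M$.

**Lemma 4.1** *If $h$ is smooth, $\operatorname{Hess}h>0$ and $h(x)/d(x,o)\to\infty$ as $d(x,o)\to\infty$, then $h\in\mathcal B$.*

**Proof.** The sublevel sets of $D_h(\cdot,y)$ are bounded because $\ell_v$ is Lipschitz. Suppose $D_h(x,y)\le\alpha$ and $R=d(x,y)>1$. Let $\phi(t)=h(\gamma(t))-h(x)$ along the unit speed geodesic from $x$ to $y$. Then $R\phi'(R)-\phi(R)\le\alpha$, so

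$$\phi(1)\ge\phi(R)+(1-R)\phi'(R)\ge\phi'(R)-\alpha\ge\phi(R)/R-\alpha .$$

Since $\phi(1)$ is bounded independently of $y$, so is $R$. ■

**Proposition 4.1** *Let $k$ range over $\{0,\dots,n\}$ or over all nonnegative integers. Let $\beta_k:M\to\mathbb R$ be convex, and let a smooth function $\Lambda_k$ support $\beta_k$ at $x^k$. Assume that*

$$\Delta_{jk}:=\beta_k(x^k)-\beta_j(x^k)>0\qquad(j\ne k).$$

*In the infinite case assume also that $\beta_k\to-\infty$ locally uniformly, and that $\inf_{k\ne j}\Delta_{jk}/(1+d^2(x^j,x^k))>0$ for each $j$.*

*Then for every $\tau>0$ there is a $C^\infty$ function $h$ with $\operatorname{Hess}h>0$ such that $x^k$ is the only minimizer of $h-\Lambda_k$ for each $k$, and*

$$-\tau\le h-\max_k\beta_k\le\tau\,(1+d^2(\cdot,o)).$$

**Proof.** *One piece.* Drop the index, write $p$ for the point, and normalize $\Lambda(p)=\beta(p)$. Fix $c>0$ and put $q=\frac c2d^2(\cdot,p)$. By Theorem 2.1 there are smooth convex $b_\sigma$ with $|b_\sigma-\beta-q|\le\sigma$. We have $b_\sigma-\Lambda\ge q-\sigma$, and $b_\sigma-\Lambda\le\sigma$ at $p$. Hence $b_\sigma-\Lambda$ attains its minimum $m_\sigma\in[-\sigma,\sigma]$ at a point $p_\sigma$, and $p_\sigma\to p$ as $\sigma\to0$.

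Choose diffeomorphisms $\Phi_\sigma$ with $\Phi_\sigma(p)=p_\sigma$ that equal the identity outside the unit ball about $p$ and tend to the identity in $C^2$. Define

$$b=b_\sigma\circ\Phi_\sigma+q+(\Lambda-\Lambda\circ\Phi_\sigma-m_\sigma).$$

Then $b-\Lambda\ge q$, with equality at $p$, and $b\to\beta+2q$ uniformly. The term in parentheses tends to zero in $C^2$.

The convex functions $b_\sigma$ are uniformly Lipschitz on the unit ball about $p$. The images under $\Phi_\sigma$ of unit speed geodesics have acceleration $o(1)$, uniformly. Therefore $\operatorname{Hess}(b_\sigma\circ\Phi_\sigma)\ge-o(1)$. Since $\operatorname{Hess}q\ge c$, we get $\operatorname{Hess}b>0$ for small $\sigma$.

*Gluing.* By the hypotheses we can choose $c_j,\tau_j>0$ such that, for all $k\ne j$,

$$c_jd^2(x^j,x^k)\le\tfrac14\Delta_{jk},\qquad \tau_j\le\tfrac14\min\{\Delta_{jk},\Delta_{kj}\},$$

and $c_jd^2(\cdot,x^j)+2\tau_j\le\tau(1+d^2(\cdot,o))$. The first part gives smooth $b_j$ with positive definite Hessian, within $\tau_j$ of $\beta_j+c_jd^2(\cdot,x^j)$. Moreover $b_j(x^j)=\beta_j(x^j)$, and $x^j$ is the only minimizer of $b_j-\Lambda_j$.

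Take independent random variables $Z_j$ with smooth even densities supported in $[-\tau_j,\tau_j]$, and form the regularized maximum

$$h(x)=\mathbb E\max_j\,(b_j(x)+Z_j).$$

Locally only finitely many indices matter. There $h$ is a smooth convex function of the $b_j$, with nonnegative partial derivatives of sum one. So $h$ is smooth and $\operatorname{Hess}h>0$. Also $\max_j b_j\le h\le\max_j(b_j+\tau_j)$, which gives the stated bounds.

For $j\ne k$ we have $b_j(x^k)+\tau_j\le\beta_j(x^k)+\frac34\Delta_{jk}\le b_k(x^k)-\tau_k$. Hence $h(x^k)=b_k(x^k)$. As $h\ge b_k$, the point $x^k$ is the only minimizer of $h-\Lambda_k$. ■

## 5 The Algorithm

**PBM Algorithm** ([13], for $V=\partial f$). Let $h\in\mathcal B$.

*Initialization:* Choose $x^0\in M$ and positive parameters $\lambda_k$.

*Main step:* Stop if $0\in\partial f(x^{k-1})$. Otherwise find $x^k$ such that

$$0\in\partial f(x^k)+\lambda_k\,\partial D_h(\cdot,x^{k-1})(x^k).\tag{5.1}$$

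Both subdifferentials are in the sense of Fenchel. Adding the two subgradient inequalities shows that a solution of (5.1) satisfies (1.1). In particular $f(x^k)$ is nonincreasing. In all our examples $x^k$ will be the only solution of (5.1) and also the only solution of (1.1).

Fix a closed ball $B$ with center $o$ and radius $r$. Given $\lambda_1,\dots,\lambda_n$, write $\lambda_{\min}$ and $\lambda_{\max}$ for the least and the greatest, and put $\lambda_0=\lambda_1$.

**Definition 5.1** *$E(B;\lambda_1,\dots,\lambda_n)$ is the supremum of $f(x^n)-\min f$ over all $h\in\mathcal B$, all convex $f:M\to\mathbb R$ and all $x^0,\dots,x^n$ satisfying (5.1), such that:*

**a.** *on $B$, the function $h$ is 1-Lipschitz and $f$ is $\lambda_{\max}$-Lipschitz;*

**b.** *$\{f\le f(x^0)\}\subset\operatorname{int}B$.*

*When every $\lambda_k=1$ we write $E_n(B)$.*

The sequence $E_n(B)$ is nonincreasing. By (1.1), $f(x^k)-f(x^*)\le\lambda_kD_h(x^*,x^{k-1})\le4r\lambda_k$. Together with (1.2) this gives

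$$E\le4r\lambda_{\min}\ \text{ on every }M,\qquad E\le\frac{4r}{\sum_{k=1}^n1/\lambda_k}\ \text{ if }M\text{ is flat}.\tag{5.2}$$

**Definition 5.2** *A* chain *is a sequence of points $x^k$ and vectors $\xi^k,g^k\in T_{x^k}M$, $k\ge0$, such that*

$$\xi^k=T_{x^{k-1},x^k}\,\xi^{k-1}-g^k\qquad(k\ge1).$$

*Its* test functions *are $\Lambda_0=\ell_{\xi^0}$ and $\Lambda_k=\ell_{\xi^{k-1}}-\ell_{g^k}$ for $k\ge1$.*

**Lemma 5.1** *Let $h\in\mathcal B$. Suppose that, for each $k$, the point $x^k$ of a chain is the only minimizer of $h-\Lambda_k$, and $\lambda_kg^k\in\partial f(x^k)$. Then for $k\ge1$ the point $x^k$ is the only solution of (5.1) and of (1.1).*

**Proof.** We have $\operatorname{grad}h(x^k)=\operatorname{grad}\Lambda_k(x^k)=\xi^k$. So $h-\Lambda_k$ differs by a constant from $D_h(\cdot,x^{k-1})+\ell_{g^k}$. Hence $-g^k\in\partial D_h(\cdot,x^{k-1})(x^k)$, which gives (5.1). This subgradient inequality is strict away from $x^k$, which gives uniqueness. ■

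**Proposition 5.1** *Let $(x^k,\xi^k,g^k)_{0\le k\le n}$ be a chain with $\|\xi^k\|,\|g^k\|\le L$. Let $C$ be a compact convex set, contained in the ball of radius $r/2$ about $o$, that contains the $x^k$ and a point $\bar x$. Let $\beta_k,\psi_k$ be convex on $C$, with Lipschitz constants $L$ and $L\lambda_{\max}$ respectively. Assume, for all $k$ and all $j\neq k$:*

**a.** *$\Lambda_k$ supports $\beta_k$ at $x^k$, and $\lambda_k\ell_{g^k}$ supports $\psi_k$ at $x^k$;*

**b.** *$\beta_j(x^k)<\beta_k(x^k)$ and $\psi_j(x^k)<\psi_k(x^k)$;*

**c.** *$\psi_k(\bar x)\le\psi_n(x^n)-\varepsilon$, where $\varepsilon>0$.*

*Then $E(B;\lambda_1,\dots,\lambda_n)\ge\varepsilon/(8L)$. This holds even if $f$ and $h$ are required to be $C^\infty$ with positive definite Hessians.*

**Proof.** Extend $\beta_k$ by Lemma 2.2 with constant $2L$, and add $\frac Lrd^2(\cdot,C)$. Extend $\psi_k$ with constant $3L\lambda_{\max}$. Proposition 4.1, applied to each family with a small $\tau$, gives $h$ and $f$. By Lemma 4.1, $h\in\mathcal B$. By Lemma 5.1, the $x^k$ are the iterates.

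On the boundary of $B$,

$$\hat\psi_0\ge\psi_0(x^0)-L\lambda_{\max}r+\tfrac32L\lambda_{\max}r>\psi_0(x^0).$$

So $f>f(x^0)$ there for small $\tau$, and convexity gives condition b of Definition 5.1.

On the ball of radius $2r$, the maxima of the two families have Lipschitz constants at most $7L$ and $3L\lambda_{\max}$. A convex function within $\tau'$ of an $L'$-Lipschitz function on that ball is $(L'+2\tau'/r)$-Lipschitz on $B$. Thus $h/(8L)$ and $f/(8L)$ are admissible for small $\tau$, and they have the same iterates. Finally $f(x^n)-f(\bar x)\ge\varepsilon-O(\tau)$. Let $\tau\to0$. ■

A Euclidean factor supplies the strict inequalities in b.

**Lemma 5.2** *Let $M$ contain $M_0\times\mathbb R$, with $o\in M_0\times\{0\}$. Let $(y^k,\xi^k,g^k)_{0\le k\le n}$ be a chain in $M_0$. Let $C_0\subset M_0$ be a compact convex set, contained in the ball of radius $r/4$ about $o$, that contains the $y^k$ and a point $\bar y$. Let $H,F_0,\dots,F_n$ be convex on $C_0$, and let $L$ bound their Lipschitz constants and all $\|\xi^k\|,\|g^k\|$.*

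*Assume that $\Lambda_k$ supports $H$ at $y^k$, that $\ell_{g^k}$ supports $F_k$ at $y^k$, and that $F_k(y^k)=0$ and $F_k(\bar y)\le-\varepsilon<0$. Assume also one of the following:*

**i.** *$F_j(y^k)\le0$ for all $j,k$;*

**ii.** *every $\lambda_k=1$, and $F_j(y^k)\le r^2/(240n^3)$ for all $j,k$.*

*Then $E(B;\lambda_1,\dots,\lambda_n)\ge\varepsilon\lambda_{\min}/(8(L+r))$.*

**Proof.** Put $\mu=\lambda_{\min}/n$, $w_0=r/4$ and $w_k=w_{k-1}/(1+\mu/\lambda_k)$. The points $x^k=(y^k,w_k)$, with the vectors $(\xi^k,w_k)$ and $(g^k,\mu w_k/\lambda_k)$, form a chain in $M$. On $M_0\times\mathbb R$ its test functions are $\Lambda_k(y)+w_kw$, up to constants. On $C=C_0\times[0,r/4]$ define

$$\beta_k=H(y)+w_kw-\tfrac12w_k^2,\qquad\psi_k=\lambda_kF_k(y)+\mu\,(w_kw-\tfrac12w_k^2).$$

Condition a of Proposition 5.1 holds. Condition c holds at $\bar x=(\bar y,0)$, with $\varepsilon\lambda_{\min}$ in place of $\varepsilon$. Moreover

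$$\beta_k(x^k)-\beta_j(x^k)=\tfrac12(w_k-w_j)^2,\qquad\psi_k(x^k)-\psi_j(x^k)=\tfrac\mu2(w_k-w_j)^2-\lambda_jF_j(y^k).$$

This gives b in case i. In case ii we have $|w_k-w_j|\ge r/(4en)$, so $\frac\mu2(w_k-w_j)^2>r^2/(240n^3)$, and b holds again. Apply Proposition 5.1 with $L+r$. ■

## 6 Lower Bounds

### 6.1 Manifolds with no uniform rate

We first construct a periodic chain that stays above the minimum level.

**Lemma 6.1** *Let $N$ be a Hadamard manifold whose curvature does not vanish at $p$. Put $M_0=N\times\mathbb R^2$ and $P=(p,0,0)$. For every small $\delta>0$ there are a chain $(y^k,\xi^k,g^k)_{k\ge0}$ of period six in $M_0$ with $y^0=P$, a point $\bar y$, and convex functions $H,F$ on $M_0$ such that:*

**a.** *$\Lambda_k$ supports $H$ at $y^k$, and $g^k\in\partial F(y^k)$;*

**b.** *$F(y^k)=0$ for all $k$, and $F(\bar y)<0$;*

**c.** *the points $y^k,\bar y$ are within $2\delta$ of $P$, and the norms of $\xi^k,g^k$ and the Lipschitz constants of $H,F$ are at most $5$.*

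**Proof.** Let $e_1,e_2$ be an orthonormal basis of a plane of least sectional curvature $-k_0<0$ at $p$. In this proof $\{i,j\}=\{1,2\}$ and $\sigma_i=(-1)^i$. The vector $e_j$ maximizes the Rayleigh quotient of $J_{e_i}$, so $J_{e_i}e_j=k_0e_j$. Put

$$\kappa=k_0\delta^2/3,\qquad p_i=\exp_p(\delta e_i),\qquad A_i=T_{p_i,p}T_{p,p_i}.$$

On $N$ define the convex functions

$$d_i=d(\cdot,\exp_p(\mathbb Re_i)),\qquad b_i=d(\cdot,\exp_pe_i)-1 .$$

For $\delta<1$ we have $d_i(p_i)=0$, $d_i(p_j)=\delta$, $b_i(p_i)=-\delta$ and $\operatorname{grad}b_i(p)=-e_i$. In particular $b_i(p_j)=O(\delta^2)$. So for small $\delta$ we have $\kappa\le1$ and $b_i(p_j)\le\delta/4$, and Lemma 2.1 gives

$$A_ie_i=e_i,\qquad A_ie_j=(1-\kappa)e_j+v_i,\qquad v_i\perp e_i,\quad\|v_i\|\le\kappa/4.$$

*The chain.* Write the points of $M_0$ as $(z,s,t)$, and let

$$U_i=(p_i,\sigma_i\delta,0),\qquad a_i=\big(e_j+(1-\kappa)e_i,\ \sigma_i\kappa/2,\ \kappa\big)\in T_PM_0 .$$

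Starting at $P$ with $\xi=a_i$, make three steps:

1. move to $U_i$, with $g=(0,0,\kappa)$;
2. return to $P$, with $g=(0,0,\kappa)$;
3. stay at $P$, with $g=(v_i-\kappa e_i,\ \sigma_i\kappa,\ -2\kappa)$.

After the second step,

$$\xi=\big((1-\kappa)(e_1+e_2)+v_i,\ \sigma_i\kappa/2,\ -\kappa\big).$$

After the third step, therefore, $\xi=a_j$. Alternating $i=1,2$ gives a chain of period six, where we set $g^0=g^6$.

*The function $H$.* Put $H=H'+\kappa|t|$, where

$$H'(z,s)=\max_{i=1,2}\{d_i(z)+(1-\kappa)d_j(z)+\sigma_i\kappa s/2\}.$$

In the variable $t$ the test functions have slopes $0,-\kappa,\kappa$, so they support $\kappa|t|$ at $0$. It remains to treat $H'$, and in the rest of this step we omit the last coordinate.

By Lemma 2.1.v, $\ell_{a_i}\le H'$, with equality at $P$. This settles $k=0$ and step 3, whose test function is $\ell_{a_j}$. Direct substitution gives

$$H'(U_i)=(1-\kappa/2)\delta=\ell_{a_i}(U_i).$$

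So $\ell_{a_i}$ also supports $H'$ at $U_i$, which settles step 1. It follows that $\xi=T_{P,U_i}a_i\in\partial H'(U_i)$. By Lemma 2.1.i, $\ell_\xi(P)=-\ell_{a_i}(U_i)$. Hence $H'-\ell_\xi$ has the same value at $P$ as at $U_i$, where it is minimal. This settles step 2.

*The function $F$.* Put

$$F=\kappa\max\{t,\ \phi_1,\ \phi_2\},\qquad\phi_i=b_i(z)+\tfrac14d_i(z)+\sigma_is-2t.$$

We have $\phi_i(P)=\phi_i(U_i)=0$ and $\phi_i(U_j)\le\delta/4+\delta/4-\delta=-\delta/2$. Thus $F=0$ at $P,U_1,U_2$. The vector $(0,0,\kappa)$ is the gradient of the active piece $\kappa t$. By Lemma 2.1.v, the vector $g$ of step 3 is a subgradient of the active piece $\kappa\phi_i$ at $P$.

At the midpoint of $U_1$ and $U_2$, convexity gives $\phi_1,\phi_2\le-\delta/4$. Obtain $\bar y$ from this midpoint by setting $t=-\delta/12$. Then $F(\bar y)\le-\kappa\delta/12$. The bounds in c follow from the formulas. ■

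**Theorem 6.1** *Let $M$ contain $N\times\mathbb R^3$. Let $B$ be a ball of any radius $r$, centered at a point $(p,0)$ such that the curvature of $N$ does not vanish at $p$. There is $c>0$ such that, for all $n$ and all $\lambda_1,\dots,\lambda_n>0$,*

$$c\,\lambda_{\min}\le E(B;\lambda_1,\dots,\lambda_n)\le4r\,\lambda_{\min}.$$

**Proof.** The upper bound is (5.2). For the lower bound, fix $\delta\le r/8$ as in Lemma 6.1. Apply Lemma 5.2.i with $F_k=F$, $\varepsilon=-F(\bar y)$, and $C_0$ the ball of radius $2\delta$ about $P$. ■

**Corollary 6.1** *On $N\times\mathbb R^3$, we have $E_n(B)\to0$ for every ball $B$ if and only if $N$ is flat. On $\mathbb S^m_{++}$ with $m\ge4$, and on every nonflat symmetric Hadamard manifold of rank at least four, $\inf_nE_n(B)>0$ for every ball $B$.*

**Proof.** Combine Theorem 6.1 with (5.2) and Section 3. ■

With unbounded level sets, the cycle can be followed forever.

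**Theorem 6.2** *Let $M$ contain $N\times\mathbb R^3$ with $N$ not flat, and let every $\lambda_k=1$. There are a $C^\infty$ function $h\in\mathcal B$ with $\operatorname{Hess}h>0$, a Lipschitz convex function $f$ that attains its minimum, and a point $x^0$ with the following properties. The inclusion (5.1) has exactly one solution for every $k$, the sequence $\{x^k\}$ is unbounded, and*

$$\lim_{k\to\infty}f(x^k)>\min f .$$

**Proof.** Take the data of Lemma 6.1, with $\varepsilon$ and $C_0$ as in the last proof. Put $C=C_0\times[0,\infty)$. Define $w_0=0$ and $w_k-w_{k-1}=e^{-w_k}$. This sequence increases by steps of at most one and cannot have a finite limit. The points $x^k=(y^k,w_k)$, with the vectors $(\xi^k,w_k)$ and $(g^k,-e^{-w_k})$, form a chain in $M$.

Extend $\psi=F(y)+e^{-w}$ from $C$ by Lemma 2.2 with constant $6$, and put $f=\max\{\hat\psi,-\varepsilon/2\}$. Then $f(x^k)=e^{-w_k}\to0$ and $(g^k,-e^{-w_k})\in\partial f(x^k)$. The minimum $-\varepsilon/2$ is attained at $(\bar y,w)$ for large $w$.

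Extend $H(y)+w_kw-\frac12w_k^2$ from $C$ with constant $11+w_k$, add $d^2(\cdot,C)$, and call the result $\beta_k$. The $k$-th test function supports $\beta_k$ at $x^k$. We have

$$\beta_k\le-\tfrac12w_k^2+(11+w_k)\,d(\cdot,x^0)+d^2(\cdot,C),$$

so $\beta_k\to-\infty$ locally uniformly. Also $\Delta_{jk}=\frac12(w_k-w_j)^2$ and $d^2(x^j,x^k)\le16\delta^2+(w_k-w_j)^2$. Thus Proposition 4.1 applies and gives $h\ge\max_k\beta_k-1$.

We check that $h$ is superlinear along each ray from $x^0$. If the ray leaves $C$, then $d(\cdot,C)$ grows at least linearly on it, so $\beta_0$ grows quadratically. The only ray inside $C$ is $w\mapsto(P,w)$, and there $\max_k\beta_k\ge\frac12(w^2-1)$. The difference quotients of $h$ increase along rays and the set of directions is compact, so the superlinear growth is uniform. Hence $h\in\mathcal B$ by Lemma 4.1, and Lemma 5.1 completes the proof. ■

**Remark 6.1** This example satisfies the General Assumption, Assumption 1 and hypothesis (i) of Theorem 6.2 in [13]. So the conclusions of that theorem and of [13, Corollary 6.1] fail on $\mathbb S^4_{++}$.

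### 6.2 A logarithmic lower bound

In negative curvature a convex function cannot be constant on a segment above its minimum (Lemma 7.1). We now show that it can be constant there up to an exponentially small error.

Rescaling the metric changes only constants, so let $\mathbb H^m$ have curvature $-1$. Let $\Sigma$ be a totally geodesic hyperplane. Use Fermi coordinates $(z,s)\in\Sigma\times\mathbb R$, in which the metric is $ds^2+\cosh^2s\,g_\Sigma$, and put $\nu=\partial_s$. If $Q\subset\Sigma$ is compact and convex, then so is $Q\times[0,\rho]$, being an intersection of half-spaces with a neighborhood of $\Sigma$. Fix $\rho=\min\{1,r/8\}$, and for $\delta>0$ put

$$a=1152\,\delta^2,\qquad\eta=e^{-1/a}.$$

**Lemma 6.2** *Let $\delta$ be small, depending only on $\rho$. Let $Q\subset\Sigma$ be compact and convex with diameter at most $2\delta$, and let $p\in Q$. There is a smooth convex 2-Lipschitz function $\Psi_p$ on $Q\times[0,\rho]$ such that*

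$$\Psi_p(p)=0,\qquad\operatorname{grad}\Psi_p(p)=-\nu,\qquad\Psi_p\le2\eta\ \text{ on }s=0,\qquad\Psi_p\le-\rho/3\ \text{ on }s=\rho.$$

**Proof.** Assume $\delta\le1/48$, so that $a\le1/2$. Put $q(z)=2d^2(z,p)$ and $\Phi=(s+\eta)^{1-a}e^{-q}$. Along a geodesic write $Y=\|z'\|_{g_\Sigma}$ and $\omega=s'/(s+\eta)$. The geodesic equations are

$$s''=Y^2\sinh s\cosh s,\qquad Dz'/dt=-2s'z'\tanh s .$$

Since $0\le s\le1$, they give

$$\frac{s''}{s+\eta}\le2Y^2,\qquad|q'|\le8\delta Y,\qquad q''\ge4Y^2-4|\omega q'| .$$

Therefore

$$\begin{aligned}\frac{\Phi''}{\Phi}&=(1-a)\frac{s''}{s+\eta}-a(1-a)\omega^2-2(1-a)\omega q'+q'^2-q''\\&\le-Y^2+48\delta|\omega|Y-576\delta^2\omega^2=-(Y-24\delta|\omega|)^2 .\end{aligned}$$

So $\Phi$ is concave. Note that $\eta^{-a}=e$, and define $\Psi_p=(\eta^{1-a}-\Phi)/((1-a)e)$. Its value and gradient at $p$ are as stated. We have $|\partial_s\Psi_p|\le1$, and the remaining part of the gradient has norm at most $12\delta$. On $s=0$ we have $\Psi_p\le\eta/(1-a)\le2\eta$. On $s=\rho$ we have $\Psi_p\le2\eta-\rho e^{-1-8\delta^2}\le-\rho/3$ for small $\delta$. ■

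**Theorem 6.3** *Let $M$ contain $\mathbb H^2\times\mathbb R$, and let $B$ be any ball centered on this submanifold. There is $c>0$ such that $E_n(B)\ge c/\ln n$ for all $n\ge2$. This applies to every ball of $\mathbb S^m_{++}$, $m\ge2$, and of every nonflat symmetric Hadamard manifold of rank at least two.*

**Proof.** As $E_n$ is nonincreasing, we may take $n$ large. Choose $\delta$ with $a=1/(4\ln n)$, so that $\eta=n^{-4}$. Let $\Sigma\subset\mathbb H^2$ be a line through $o$, and let $Q\subset\Sigma$ be a segment of length $\delta$ containing $o$. Let $y^k$ alternate between the endpoints of $Q$, and put $\xi^k=\nu$ and $g^k=-\theta(\delta)\nu$. By Lemma 2.1.ii this is a chain.

On $C_0=Q\times[0,\rho]$ take $H=2d(\cdot,\Sigma)$ and $F_k=\theta(\delta)\Psi_{y^k}$. Let $\bar y$ be any point of $C_0$ with $s=\rho$. By Lemma 2.1.v, $\Lambda_k$ supports $H$ at $y^k$. By Lemma 6.2, $\ell_{g^k}$ supports $F_k$ at $y^k$, and $F_j(y^k)\le2n^{-4}$. So Lemma 5.2.ii applies for large $n$, with $L=2$ and

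$$\varepsilon=\rho\,\theta(\delta)/3\ge\rho\delta^2/21 .$$

Since $\delta^2=1/(4608\ln n)$, the result follows. ■

### 6.3 Hyperbolic space

Without a Euclidean factor, the strict inequalities of Proposition 5.1 must come from a curved direction.

**Theorem 6.4** *Let $M$ contain $\mathbb H^3$, and let $B$ be any ball centered on this submanifold. There is $c>0$ such that $E_n(B)\ge c\,n^{-3/4}$ for all $n\ge1$.*

**Proof.** Again let $n$ be large. Put $\mu=A\delta^{2/3}$, where the absolute constant $A$ is fixed below, and determine $\delta$ by $4a\mu n=1$. Then $\delta^2=(4608An)^{-3/4}$, and we may assume $\mu\le1$.

Take a plane $\Sigma\subset\mathbb H^3$ and a line $\Gamma\subset\Sigma$ through $o$. Let $u$ be the hyperbolic sine of the signed distance to $\Gamma$ in $\Sigma$. Along unit speed geodesics of $\Sigma$ it satisfies $u''=u$.

Take the perpendiculars to $\Gamma$ in $\Sigma$ at $o$ and at a point at distance $\delta$ from $o$. Let $x^0,\dots,x^n$ alternate between them, with

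$$u(x^k)=u_k:=\delta^2(1+\mu)^{-k}.$$

The convex hull $Q$ of these points has diameter at most $2\delta$, and $u>0$ on $Q$. We have

$$\cosh d(x^k,x^{k-1})=\sqrt{(1+u_k^2)(1+u_{k-1}^2)}\,\cosh\delta-u_ku_{k-1}.$$

Since $\theta(d)$ is a smooth function of $\cosh d$, it follows that

$$\theta_k:=\theta(d(x^k,x^{k-1}))=\theta(\delta)+O(u_k^2)\ge\delta^2/7.$$

*The chain.* Put $h_1=u^2/2$, which has positive definite Hessian on $Q$. For $z\in Q$ write $b=u(z)$ and $d=d(\cdot,z)$. The equation $u''=u$ gives $\ell_{\operatorname{grad}u(z)}=(u-b\cosh d)\,d/\sinh d$. Hence

$$D_{h_1}(\cdot,z)=\tfrac12(u-b)^2+bu\,\alpha+b^2\zeta,\qquad\alpha=\theta(d),\quad\zeta=d\coth d-1.\tag{6.1}$$

Along unit speed geodesics in $Q$ we have $\alpha\geq 0$, $\alpha',\zeta'=O(\delta)$, $\alpha''=\frac13+O(\delta^2)$ and $\zeta''=\frac23+O(\delta^2)$. The second derivative of (6.1) is therefore at least

$$(u'+b\alpha')^2+u(u-b)+b^2(\zeta''-\alpha'^2)\ge b^2\left(\tfrac23-\tfrac14-O(\delta^2)\right)>0.\tag{6.2}$$

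For $k\ge1$ let $G^k=-\operatorname{grad}D_{h_1}(\cdot,x^{k-1})(x^k)$. By (6.1),

$$\|G^k-\mu'u_k\operatorname{grad}u(x^k)\|\le c_1\delta u_k^2,\qquad\mu'=(1+\mu)(1-\theta(\delta))-1\in[\mu/2,\mu],\tag{6.3}$$

where $c_1$ is an absolute constant. Fix $A$ by $A^3=16(2c_1+1)$. Put $G^0=\mu'u_0\operatorname{grad}u(x^0)$ and $\theta_0=\theta_1$. By Lemma 2.1, the vectors

$$\xi^k=\operatorname{grad}h_1(x^k)+\nu,\qquad g^k=G^k-\theta_k\nu$$

define a chain.

*The pieces $\beta_k$.* On $Q$ put $\beta_k=h_1-\tau d^2(\cdot,x^k)$. Take $\tau>0$ so small that these functions, and also $D_{h_1}(\cdot,x^{k-1})-\tau d^2(\cdot,x^k)$, are convex on $Q$. This is possible by (6.2). The normal components do not affect the test functions on $\Sigma$, so $\Lambda_k$ supports $\beta_k$ at $x^k$ on $Q$. Clearly $\beta_j(x^k)<\beta_k(x^k)$ for $j\ne k$. Extend $\beta_k$ by Lemma 2.2 with constant $4$.

*The pieces $\psi_k$.* On $Q$ put

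$$\chi_k=\mu'(u_ku-\tfrac12u_k^2)+c_1\delta u_k^2\,d(\cdot,x^k).$$

This function is convex, and by (6.3) it is supported at $x^k$ by $\ell_{G^k}$. For $j\ne k$ we have $|u_j-u_k|\ge\mu u_j/2$, so

$$\chi_k(x^k)-\chi_j(x^k)\ge\tfrac{\mu'}2(u_j-u_k)^2-2c_1\delta^2u_j^2\ge\delta^2u_j^2\ge\delta^6e^{-2\mu n}=\delta^6\sqrt\eta>2\eta .$$

Both $\chi_k$ and $\ell_{G^k}$ are $3\mu\delta^2$-Lipschitz. Extend $\chi_k$ with this constant, and on $C=Q\times[0,\rho]$ put

$$\psi_k=\hat\chi_k+\theta_k\Psi_{x^k}.$$

By Lemma 6.2, conditions a and b of Proposition 5.1 hold. At a point $\bar x\in C$ with $s=\rho$,

$$\psi_k(\bar x)\le O(\mu\delta^2)-\rho\delta^2/21\le-\rho\delta^2/30,$$

whereas $\psi_n(x^n)>0$. Proposition 5.1 with $L=4$ gives $E_n(B)\ge\rho\delta^2/960$. ■

## 7 Convergence Results

The following standard argument shows that Theorem 6.2 needs unbounded level sets. It also shows that Theorems 6.1, 6.3 and 6.4 concern problems on which the method does minimize.

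**Proposition 7.1** *Let $h\in\mathcal B$, let $\{f\le f(x^0)\}$ be bounded, and let $\sup_k\lambda_k<\infty$. If $\{x^k\}$ satisfies (5.1) for all $k$, then $f(x^k)\to\min f$.*

**Proof.** If $\inf_k\lambda_k=0$, use $f(x^k)-f(x^*)\le\lambda_kD_h(x^*,x^{k-1})$. Otherwise (1.1) gives $\sum_kD_h(x^k,x^{k-1})<\infty$. Then along a subsequence, $x^{k-1}$ and $x^k$ have a common limit $\bar x$. The subgradients $\lambda_k(T_{x^{k-1},x^k}\operatorname{grad}h(x^{k-1})-\operatorname{grad}h(x^k))$ of $f$ tend to zero along it, so $0\in\partial f(\bar x)$. ■

We finish by showing that the behavior in Theorem 6.1 cannot occur when all curvatures are negative.

**Lemma 7.1** *Let a convex function $f:M\to\mathbb R$ be constant on a nondegenerate geodesic segment along which the sectional curvatures are negative. Then this constant is $\min f$.*

**Proof.** Let $x\ne y$ be interior points of the segment, and let $g\in\partial f(x)$. Then $g$ is orthogonal to the segment, so $\ell_g(y)=0$ and $\ell_g$ supports $f$ at $y$ as well. Hence $T_{x,y}g\in\partial f(y)$. Repeating the argument gives $(T_{y,x}T_{x,y})^mg\in\partial f(x)$ for all $m$. These vectors tend to zero by Lemma 2.1.ii. ■

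**Theorem 7.1** *If the sectional curvatures of $M$ are negative on $B$, then $E_n(B)\to0$.*

**Proof.** Consider an admissible run with a minimizer $x^*$, and put $\xi^k=\operatorname{grad}h(x^k)$. By smoothness and compactness there is $c>0$ such that

$$|\ell_\xi(z)-\ell_{T_{y,x}\xi}(z)|\le c\,d(x,y)$$

for all $x,y,z\in B$ and all $\xi\in T_yM$ with $\|\xi\|\le1$. Since $T_{x^{k-1},x^k}\xi^{k-1}-\xi^k\in\partial f(x^k)$,

$$f(x^k)-f(x^*)\le\ell_{\xi^k}(x^*)-\ell_{\xi^{k-1}}(x^*)+c\,d(x^k,x^{k-1}).\tag{7.1}$$

Fix $\varepsilon>0$, and call a step *long* if its length is at least $\varepsilon/(2c)$. We claim that there is $\tau>0$, independent of the run, such that every long step with $f(x^k)-f(x^*)\ge\varepsilon$ decreases $f$ by at least $\tau$.

The function $D_h(\cdot,x^{k-1})$ increases along the segment from $x^{k-1}$ to $x^k$. So (1.1) and convexity give $f(x^k)\le f\le f(x^{k-1})$ on this segment. Suppose that the claim fails. Normalize the offending objectives by $\min f=0$, extend their restrictions to $B$ by Lemma 2.2, and pass to a locally uniform limit. The limit is convex and vanishes somewhere. It also equals a constant that is at least $\varepsilon$ on a nondegenerate segment in $B$. This contradicts Lemma 7.1.

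If $f(x^n)-f(x^*)\ge\varepsilon$, there are thus at most $2r/\tau$ long steps. Summing (7.1) gives

$$n\varepsilon\le4r+n\varepsilon/2+4cr^2/\tau ,$$

which bounds $n$ independently of the run. ■

## 8 Conclusion

The convergence theory of [13] cannot be completed by a rate valid for all Bregman functions on all Hadamard manifolds. On positive definite matrices of order at least four, the one-step bound $4r\lambda_{\min}$ is optimal up to a constant, on arbitrarily small balls and for smooth strictly convex data. Without bounded level sets the method may fail to minimize. The rate $O(1/n)$ already fails on $\mathbb S^2_{++}$ and on $\mathbb H^3$.

Our Bregman functions are constructed for the purpose, so the results do not exclude good rates for a particular well-conditioned $h$. They concern (1.1) and (1.3) as defined, and not the variant in which $T_{y,x}$ is replaced by parallel transport. We do not know whether the orders in Theorems 6.3 and 6.4 are exact, or whether $E_n=O(1/n)$ on $\mathbb H^2$.
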